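# Worst-Case Local Rates of Relaxed Majorization-Minimization for Rank-One Robust Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Lin, Zhao and Zha applied relaxed majorization-minimization (MM) to robust matrix factorization (RMF), with a stationarity guarantee but no rate. We determine the worst-case rate near local minimizers of unconstrained rank-one RMF. Without regularization, every local minimizer has Kurdyka–Łojasiewicz exponent $2/3$, *whatever the size, the data and the mask*. Iterates that approach a local minimizer therefore do so at rate $O(1/k)$, and an example attains this rate. With a Frobenius regularizer of any fixed weight $\lambda>0$, there are fully observed $n\times n$ matrices on which, from an open set of initial points, the iterates approach a global minimizer no faster than $k^{-1/2^{\Omega(n)}}$. This holds for both the locally and the globally majorant algorithm, and it is optimal up to the constant in $\Omega(n)$. For each fixed rational $\lambda>0$, the same construction shows that the decision version of rank-one RMF is $\exists\mathbb R$-complete.

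## Introduction

The subject of this paper is the problem

$$\min_{z=(u,v)\in\mathbb R^m\times\mathbb R^n}\ F(z)=\|W\odot(M-uv^T)\|_1+\frac\lambda2\left(\|u\|^2+\|v\|^2\right),\tag{1}$$

where $M$ is a data matrix, $W$ is a 0-1 mask, $\|\cdot\|_1$ is the entrywise $\ell_1$-norm, and $\lambda\ge0$. This is the rank-one case of the recovery model of Xu et al. (2016). Their algorithms linearize $uv^T$ inside the norm and add a proximal term. The proximal weights are large enough for global majorization in RMF-GMMM, and are found by line search in RMF-LMMM. Their guarantee is that limit points are stationary. We ask how strong a convergence rate can be added to it, still without assumptions on the data.

### Existing Results on Rates for RMF

For semi-algebraic objectives, the rates of proximal and MM methods are governed by the Kurdyka–Łojasiewicz (KL) exponent (Attouch and Bolte 2009; Bolte and Pauwels 2016). For RMF, this exponent has been found in favorable cases. Charisopoulos et al. (2021) obtained fast convergence under sharpness conditions, and Gong, Lai and Ma (2026) proved sharpness at the ground truth under a random corruption model. The rank-one landscape has been described for exact or sparsely corrupted rank-one data (Fattahi and Sojoudi 2020; Josz and Lai 2022).

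The closest work is that of Josz and Ouyang (2026). They computed KL exponents at global minimizers of unregularized $\ell_1$ factorization when the factorization rank is at least the rank of $M$. Their Table 1 leaves open the underparametrized case, which is the one that noise and outliers produce. For general data, Gillis and Vavasis (2018) showed that (1) with $\lambda=0$ is NP-hard.

### Contributions

(a) For $\lambda=0$, we prove KL exponent $2/3$ at every local minimizer of (1), isolated or not. The exponent is attained at a global minimizer of a fully observed instance. This settles the asymmetric rank-one case of the entry left open by Josz and Ouyang.

(b) For each fixed $\lambda>0$, we show that the worst exponent over instances of size at most $n\times n$ is $1-2^{-\Theta(n)}$.

(c) In both cases, our lower bounds apply to the actual iterates, from an open set of initial points. Replacing global by local majorization does not improve them.

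(d) For each fixed rational $\lambda>0$, we show that the decision version of (1) is complete for the existential theory of the reals.

Table 1 compares the two regimes.

| Worst case at local minimizers | $\lambda=0$ | fixed $\lambda>0$ |
|---|---|---|
| KL exponent | $2/3$ | $1-2^{-\Theta(n)}$ |
| Distance to the limit after $k$ steps | $k^{-1}$ | $k^{-1/2^{\Theta(n)}}$ |

*Table 1: Problem (1) on matrices of size at most $n\times n$, for large $n$.*

## Rates of Relaxed MM

We first fix some terminology. The function $F$ is weakly convex, so its Fréchet and Clarke subdifferentials agree, and we denote them by $\partial F$. Given a local minimizer $z^*$, we write $E=F-F(z^*)$. Positive constants $c,C$ may depend on the instance and change from line to line.

**Definition 1 (Run).** Fix $\mu,L>0$. A *run* is a sequence with $z_{k+1}=\arg\min G_k$, where $G_k$ is $\mu$-strongly convex and

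$$|G_k(z)-F(z)|\le L\|z-z_k\|^2\quad\forall z,\qquad F(z_{k+1})\le G_k(z_{k+1}).$$

By Proposition 2 of Xu et al. (2016), both RMF-GMMM and RMF-LMMM produce runs when their subproblems are solved exactly.

**Definition 2 (Order).** A local minimizer $z^*$ has *order* $q$, or KL exponent $1-1/q$, if $\|\zeta\|\ge cE(z)^{1-1/q}$ for all $z$ near $z^*$ and all $\zeta\in\partial F(z)$. It then has every larger order as well.

**Definition 3 (Valley).** A local minimizer $z^*$ lies in a *$q$-valley* if there is a smooth manifold $\mathcal T\ni z^*$ with the following properties near $z^*$.

- A smooth retraction $z\mapsto\hat z$ onto $\mathcal T$ satisfies $F(z)\ge F(\hat z)+\|z-\hat z\|$.
- In smooth coordinates $(t,w,w')$ on $\mathcal T$ centered at $z^*$, we have $E=\|w\|^2+\varphi(t)$ for $t\ge0$, where $ct^q\le\varphi(t)\le Ct^q$. The block $w'$ may be absent.

**Proposition 1.** *Let $z^*$ be a local minimizer of order $q>2$. Every run started close enough to $z^*$ stays in any prescribed neighborhood of $z^*$ and converges to a point $z_\infty$, with*

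$$E(z_k)=O(k^{-q/(q-2)}),\qquad\|z_k-z_\infty\|=O(k^{-1/(q-2)}).$$

Proposition 1 is the standard KL argument adapted to Definition 1. The next result gives the matching lower bound.

**Proposition 2.** *Let $z^*$ be a local minimizer that has some finite order and lies in a $q$-valley with $q>2$. Then there is a nonempty open set of initial points, arbitrarily close to $z^*$, from which every run converges to a point $z_\infty$ with $F(z_\infty)=F(z^*)$, and $\|z_k-z_\infty\|\ge ck^{-1/(q-2)}$ for all large $k$. In particular, $z^*$ has no order smaller than $q$.*

The open set depends on $\mu$ and $L$, but not otherwise on the surrogates.

## Worst-Case Rates for Rank-One RMF

### The Unregularized Problem

**Theorem 1 (Order Three).** *Let $\lambda=0$. For all $M$ and $W$, every local minimizer $z^*$ of (1) has order $3$. Every run that has $z^*$ as a limit point satisfies $\|z_k-z^*\|=O(1/k)$ and $E(z_k)=O(1/k^3)$.*

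The following observation suggests why the size plays no role. In logarithmic coordinates, each smooth piece of $F$ has the form $\sum\phi_{ij}e^{a_i-a_j}$, with Hessian form $\mathcal H(\xi)=\sum\phi_{ij}(\xi_i-\xi_j)^2$ at the origin. We have

$$(\xi_i-\xi_j)^4=4(\xi_i^3-\xi_j^3)(\xi_i-\xi_j)-3(\xi_i^2-\xi_j^2)^2.$$

If $\mathcal H\succeq0$ and $\mathcal H(\xi)=0$, the fourth derivative along $\xi$ is therefore $-3\mathcal H(\xi\odot\xi)\le0$, which rules out quartic growth. The proof excludes all higher orders as well, and it handles kinks and non-isolated minimizers.

### Constructing Hard Instances

Our examples tie groups of rows and columns together by exactly fitted blocks. The remaining entries then produce a prescribed bilinear form.

**Proposition 3.** *Let $\lambda\ge0$, let $h=\max\{1,\lceil8\lambda\rceil\}$, and let $\beta\ge3$ be an integer. Let $B\in\mathbb Z^{d\times d}$ satisfy $|B_{ij}|\le\beta$, with all rows and columns of $\ell_1$-norm at most $2\beta$. Put $n=28h\beta d$ and $\delta=n^{-4}$, and let $\gamma\in[1-\delta,1+\delta]^d$. There are a vector $s\in[\frac12,\frac32]^{n/d}$, a fully observed positive $n\times n$ matrix $M$, and a function $\underline F\le F$ with the properties below, where*

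$$z^0=(\mathbf 1\otimes s,\mathbf 1\otimes s),\qquad\mathcal B=\{z:\|z-z^0\|_\infty\le1/n\},$$

$$\mathcal T=\{(x\otimes s,y\otimes s):x>0,\ x_iy_i=\gamma_i\ \forall i\}.$$

*(a) $F(z)=\underline F(z)$ if $\|z-z^0\|_\infty\le\delta/2$. On $\mathcal T$ we have $\underline F=F_0+\kappa\Psi$ for constants $F_0$ and $\kappa>0$, where*

$$\Psi=-x^TBy\ \ (\lambda=0),\qquad\Psi=\tfrac\beta2(\|x\|^2+\|y\|^2)-x^TBy\ \ (\lambda>0).$$

*(b) There is a smooth map $z\mapsto\hat z$ from $\mathcal B$ to $\mathcal T$ that fixes $\mathcal T\cap\mathcal B$ and satisfies $\underline F(z)\ge\underline F(\hat z)+6\|z-\hat z\|_1$.*

*(c) $F$ attains its global minimum in $\mathcal B$. If $\lambda>0$, all global minimizers lie in $\pm\mathcal B$.*

Taking $d=3$ and adding one kink shows that Theorem 1 is sharp.

**Theorem 2.** *Let $\lambda=0$. There is a fully observed positive $252\times252$ matrix for which some global minimizer has no order smaller than $3$. From a nonempty open set of initial points, every run converges to a global minimizer $z_\infty$, with $\|z_k-z_\infty\|\ge c/k$ for all large $k$.*

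### The Regularized Problem

When $\lambda>0$, the function $\Psi$ can be a sum of squares that encodes linear equations, while $\mathcal T$ supplies inversions. Together these express squaring, an idea we take from Abrahamsen, Adamaszek and Miltzow (2018). Repeated squaring is the classical source of large Łojasiewicz exponents; see Example 1 of Basu and Mohammad-Nezhad (2022).

**Theorem 3 (Exponential Order).** *Let $\lambda>0$.*

*(i) For all $M$ and $W$, every local minimizer of (1) has order $36^{m+n}$.*

*(ii) For every integer $p\ge1$, there is a fully observed positive $n\times n$ matrix, with $n=336\lceil8\lambda\rceil(5p+1)$, whose only global minimizers are a pair $\pm z^0$. They have no order smaller than $2^{p+1}$. From a nonempty open set of initial points, every run converges to $z^0$, and*

$$\|z_k-z^0\|\ge ck^{-1/(2^{p+1}-2)}\quad\text{for all large }k.$$

**Remark 1.** The size in (ii) is the same for all $\lambda\le1/8$. The theorem therefore also covers the choice $\lambda=20/(m+n)$ in the recovery experiments of Xu et al.

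**Theorem 4.** *Fix a rational $\lambda>0$. Given a fully observed positive rational matrix $M$ and a rational number $F_0$, deciding whether $\min F\le F_0$ is $\exists\mathbb R$-complete.*

## Conclusions

Near local minimizers of rank-one RMF, the guarantee for relaxed MM can be improved to $O(1/k)$ without regularization, and no further. With regularization, the best general exponent of $1/k$ is exponentially small in the matrix size.

These are asymptotic worst-case statements. The hard matrices are tuned to $\lambda$, so they do not show that regularization slows convergence on typical data. We have not treated saddle points, constraints or higher rank.

## References

- Abrahamsen, M.; Adamaszek, A.; and Miltzow, T. 2018. The art gallery problem is $\exists\mathbb R$-complete. *STOC*. arXiv:1704.06969.
- Attouch, H., and Bolte, J. 2009. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Math. Program.* 116.
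- Basu, S., and Mohammad-Nezhad, A. 2022. Improved effective Łojasiewicz inequality and applications. arXiv:2211.10034.
- Bolte, J., and Pauwels, E. 2016. Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs. *Math. Oper. Res.* 41.
- Charisopoulos, V.; Chen, Y.; Davis, D.; Díaz, M.; Ding, L.; and Drusvyatskiy, D. 2021. Low-rank matrix recovery with composite optimization: good conditioning and rapid convergence. *Found. Comput. Math.* 21.
- D'Acunto, D., and Kurdyka, K. 2005. Explicit bounds for the Łojasiewicz exponent in the gradient inequality for polynomials. *Ann. Polon. Math.* 87.
- Drusvyatskiy, D.; Ioffe, A. D.; and Lewis, A. S. 2021. Nonsmooth optimization using Taylor-like models. *Math. Program.* 185.
- Fattahi, S., and Sojoudi, S. 2020. Exact guarantees on the absence of spurious local minima for non-negative rank-1 robust principal component analysis. *JMLR* 21.
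- Gillis, N., and Vavasis, S. A. 2018. On the complexity of robust PCA and $\ell_1$-norm low-rank matrix approximation. *Math. Oper. Res.* 43.
- Gong, P.; Lai, L.; and Ma, J. 2026. Certifying optimality in nonconvex robust PCA. arXiv:2601.21333.
- Josz, C., and Lai, L. 2022. Nonsmooth rank-one matrix factorization landscape. arXiv:2211.14848.
- Josz, C., and Ouyang, W. 2026. Computing Kurdyka-Łojasiewicz exponents via composition and symmetry. arXiv:2602.22553.
- Li, G.; Mordukhovich, B. S.; and Pham, T. S. 2015. New fractional error bounds for polynomial systems with applications to Hölderian stability in optimization and spectral theory of tensors. *Math. Program.* 153.
- Xu, C.; Lin, Z.; Zhao, Z.; and Zha, H. 2016. Relaxed majorization-minimization for non-smooth and non-convex optimization. *AAAI*. arXiv:1511.08062.

# Supplementary Material

## Proofs

### Proof of Proposition 1

We follow Attouch and Bolte (2009), using a nearby almost stationary point as in Drusvyatskiy, Ioffe and Lewis (2021). Write $E_k=E(z_k)$ and $\Delta_k=z_{k+1}-z_k$. Definition 1 gives

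$$E_k-E_{k+1}\ge\tfrac\mu2\|\Delta_k\|^2,\qquad E_{k+1}\le E(z)+L\|z-z_k\|^2\quad\forall z.\tag{2}$$

First, steps near $z^*$ are short. Fix a small $\epsilon>0$ and suppose that $\|\Delta_k\|\ge\epsilon$. Let $z$ be the point of $[z_k,z_{k+1}]$ at distance $r=\min\{\epsilon,\mu\epsilon/(4L)\}$ from $z_k$. Strong convexity of $G_k$ gives

$$E(z)\le E_k-\mu\epsilon r/2+Lr^2\le E_k-\mu\epsilon r/4.$$

For $z_k$ close to $z^*$, this contradicts local minimality. In particular, $E_{k+1}\ge0$.

Let $z'$ minimize $E+2L\|\cdot-z_k\|^2$ over a fixed small closed ball around $z^*$, and put $\varrho=\|z'-z_k\|$. Since $2L\varrho^2\le E_k$, the point $z'$ is interior, so $4L(z_k-z')\in\partial F(z')$. Hence $E(z')\le C\varrho^{q/(q-1)}$. By (2),

$$E_{k+1}\le E(z')+L\varrho^2\le\min\{C\varrho^{q/(q-1)},\ E_k-L\varrho^2\}.$$

Thus $E_k-E_{k+1}\ge cE_{k+1}^{2-2/q}$. Considering separately whether $E_{k+1}\ge E_k/2$, we obtain

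$$E_k-E_{k+1}\ge cE_k^{2-2/q}.\tag{3}$$

Together with (2), this yields

$$\|\Delta_k\|\le C(E_k-E_{k+1})E_k^{1/q-1}\le C\left(E_k^{1/q}-E_{k+1}^{1/q}\right),$$

and the run is constant once $E_k=0$. By induction, the run stays within $CE_0^{1/q}$ of $z_0$. It converges, with $\|z_k-z_\infty\|\le CE_k^{1/q}$. Finally, (3) gives $E_k=O(k^{-q/(q-2)})$. ∎

### Proof of Proposition 2

By Proposition 1, runs started near $z^*$ stay as close to $z^*$ as we wish and converge, with $E_k\to0$. Let $t_k$ be the $t$-coordinate of $\hat z_k$. By (2),

$$|t_{k+1}-t_k|\le C\sqrt{E_k-E_{k+1}}.\tag{4}$$

Suppose that $t_k>0$ and $\hat z_k=(t_k,w,w')$. Apply (2) at the point $(t_k,(1-\theta)w,w')$, for a small fixed $\theta>0$:

$$E_{k+1}\le\left((1-\theta)^2+C\theta^2\right)\|w\|^2+2L\|z_k-\hat z_k\|^2+\varphi(t_k)\le(1-\theta)E_k+C_1t_k^q.$$

Here we used $E_k\ge\|w\|^2+\|z_k-\hat z_k\|$ and $\varphi(t)\le C_1t^q$.

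Put $K=2C_1/\theta$. The open set $\Omega=\{z:t(\hat z)>0,\ E(z)<Kt(\hat z)^q\}$ contains the points $(t,0,0)$ for small $t>0$. If $z_k\in\Omega$, then (4) gives $t_{k+1}=t_k(1+O(t_k^{q/2-1}))$. Therefore

$$E_{k+1}\le(1-\theta/2)Kt_k^q<Kt_{k+1}^q.$$

So a run started in $\Omega$ near $z^*$ remains in $\Omega$. Also $t_k\to0$, because $E_k\ge\varphi(t_k)$.

For large $k$, let $j<k$ be the last index with $t_j\ge2t_k$. Then $t_j\le2t_{j+1}<4t_k$. By (4) and the Cauchy–Schwarz inequality,

$$t_k\le t_j-t_k\le C\sqrt{kE_j}\le C\sqrt{kt_k^q}.$$

Hence $\|z_k-z_\infty\|\ge ct_k\ge ck^{-1/(q-2)}$. An order smaller than $q$ would now contradict Proposition 1. ∎

### Proof of Theorem 1

We first study $f=\sum_{i,j=1}^d\phi_{ij}e^{a_i-a_j}$ as a function of the gaps $g_i=a_{i+1}-a_i$ between the nodes $a_1,\dots,a_d$. We assume that

$$f(0)=0,\qquad\nabla f(0)=0,\qquad f(g)\ge0\ \text{ for all small }g\ge0.\tag{5}$$

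By (5), the $i$-th row and column sums of $\phi$ agree, and the total sum is zero. Subtracting the row sums from the diagonal does not change $f$, so we may assume that all row and column sums vanish. Put $\ell_i=2\sinh(g_i/2)$ and $\bar a_i=(a_i+a_{i+1})/2$. Then

$$e^{a_{i+1}}-e^{a_i}=\ell_ie^{\bar a_i},\qquad e^{-a_i}-e^{-a_{i+1}}=\ell_ie^{-\bar a_i},\tag{6}$$

and summation by parts gives

$$f=\sum_{i,j<d}\Gamma_{ij}\ell_i\ell_je^{\bar a_i-\bar a_j},\qquad\Gamma_{ij}=-\sum_{i'>i,\ j'>j}\phi_{i'j'}.\tag{7}$$

Call a set $J$ of gaps *flat* if $\Gamma$ vanishes on $J\times J$. Setting a gap to zero merges two nodes, preserves (5), and deletes a row and a column of $\Gamma$.

**Lemma 1.** *Assume (5). If $\xi\ge0$ and $f(t\xi)=O(t^4)$ as $t\to0$, then the support of $\xi$ is flat.*

*Proof.* After merging nodes, we may assume that $\xi>0$, and we must show that $\phi=0$. Take $b_1<\dots<b_d$ with gaps $\xi$, and put $\nu_{p,p'}=\sum\phi_{ij}b_i^pb_j^{p'}$. These moments vanish when $p=0$ or $p'=0$.

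Suppose that $\phi\ne0$. By invertibility of the Vandermonde matrix, there is a least $r$ such that some $\nu_p:=\nu_{p,r-p}$ is nonzero. The coefficients of $t^2$ and $t^3$ in $f(t\xi)$ give

$$\nu_{1,1}=0,\qquad\nu_{1,2}=\nu_{2,1}.\tag{8}$$

In particular, $r\ge3$.

Let $\psi(x)=\sum\psi_px^p$ be real analytic with $\psi_0=1$, and write $1/\psi=\sum\chi_px^p$. Then

$$\sum_{i,j}\phi_{ij}\frac{\psi(tb_i)}{\psi(tb_j)}=t^rP(\psi)+O(t^{r+1}),\qquad P(\psi)=\sum_{p=0}^r\nu_p\psi_p\chi_{r-p}.$$

If $\psi_1>0$, the nodes $\log\psi(tb_i)$ are increasing for small $t>0$. So (5) implies

$$P(\psi)\ge0\quad\text{whenever }\psi_1>0.\tag{9}$$

Fix an integer $l$ with $r/2<l<r$. The function $\alpha\mapsto P((1+\alpha x^l)\psi)$ is affine because $2l>r$. If $\psi_1>0$, it is nonnegative by (9), since $l\ge2$. Its slope must vanish:

$$\sum_{p=0}^{r-l}(\nu_{p+l}-\nu_p)\psi_p\chi_{r-l-p}=0.$$

Take $\psi=(1-\theta x)/(1-x)$ with $\theta<1$, so that $\psi_p=1-\theta$ and $\chi_p=(\theta-1)\theta^{p-1}$ for $p\ge1$. With $D_p=\nu_{p+1}-\nu_p$, the last equation becomes

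$$(1-\theta)\sum_{p=0}^{r-l-1}(D_{p+l}-D_p)\theta^{r-l-1-p}=0\qquad\forall\theta<1.$$

Thus $D_p=D_{p'}$ whenever $|p-p'|>r/2$. Put $D=D_0=D_{r-1}$. Since $\nu_0=\nu_r=0$, we get

$$\nu_p=pD=-\nu_{r-p}\qquad(0\le p<r/2).\tag{10}$$

There are three cases.

- **$r=3$.** Equations (8) and (10) give $D=0$.
- **$r\ge5$ is odd.** Take $\psi=(1+e^{\mathrm i\vartheta}x)(1+e^{-\mathrm i\vartheta}x)$. By (10), $P(\psi)$ is $D$ times the coefficient of $x^{r-1}$ in $\psi'/\psi$, so $P(\psi)=2D\cos r\vartheta$. Applying (9) at $\vartheta=0$ and $\vartheta=\pi/r$ gives $D=0$.
- **$r=2l\ge4$.** Now $P$ is invariant under $x\mapsto-x$, so (9) holds whenever $\psi_1\ne0$. Take $\psi=1-x+\alpha x^l$. By (10), $P(\psi)+P(1/\psi)=2\nu_l\alpha(1-\alpha)$. This is nonnegative for all $\alpha$, so $\nu_l=0$ and both summands vanish. At $\alpha=0$ we get $D=-P(1-x)=0$.

In each case all $\nu_p$ vanish, a contradiction. ∎

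The next lemma is needed for non-isolated minimizers.

**Lemma 2.** *Let $H$ be $C^2$ on $[0,2]^N$, and let $\sim$ be the adjacency relation of a loopless graph on the coordinates. Suppose that $H(x)\ge0$ whenever the support of $x$ is an independent set. Then $H(x)\ge-C\max_{i\sim j}x_ix_j$ on $[0,1]^N$, where an empty maximum is zero.*

*Proof.* Suppose that $y\in[0,1]^N$ and $\operatorname{supp}y\cup\{j\}$ is independent. Then $0\le H(y)+t\partial_jH(y)+Ct^2$ for $t\in[0,1]$. This gives a one-sided form of Glaeser's inequality:

$$\partial_jH(y)\ge-C\sqrt{H(y)}.\tag{11}$$

Given $x$, put $\varrho^2=\max_{i\sim j}x_ix_j$, and obtain $y$ by zeroing all coordinates of $x$ that are at most $\varrho$. The support of $y$ is independent.

Fix $j$ with $0<x_j\le\varrho$, and obtain $y'$ from $y$ by zeroing the neighbors of $j$. Then $r=\|y-y'\|\le C\varrho^2/x_j$. Expanding at $y'$ and using (11) in the directions of those neighbors gives

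$$H(y)\ge H(y')-Cr\sqrt{H(y')}-Cr^2.$$

Hence $\sqrt{H(y')}\le\sqrt{H(y)}+Cr$. Applying (11) at $y'$ in direction $j$, we obtain

$$x_j\partial_jH(y)\ge x_j\left(\partial_jH(y')-Cr\right)\ge-C\varrho\sqrt{H(y)}-C\varrho^2.$$

Expanding at $y$ now yields $H(x)\ge H(y)-C\varrho\sqrt{H(y)}-C\varrho^2\ge-C\varrho^2$. ∎

**Lemma 3.** *Assume (5). For every small $g\ge0$ with $f(g)>0$, some index $j$ has $g_j>0$ and $\partial_jf(g)\ge cf(g)^{2/3}$.*

*Proof.* It suffices to show that every sequence $g\to0$ of such points has a subsequence on which the conclusion holds for some $c>0$. Passing to a subsequence and merging nodes, we may assume that $g>0$ and that all ratios $g_i/g_j$ converge in $[0,\infty]$.

Group the gaps into classes of comparable size, from largest to smallest. Let $Z$ be the largest flat union of initial classes, possibly empty. Since $f(g)>0$, there is a next class $J$, and $Z\cup J$ is not flat. Write $g=(\tau,\sigma\xi)$, where $\tau=g_Z$ and $\|\xi\|=1$. Then $\sigma=o(\tau_i)$ for each $i\in Z$, and $\xi$ tends to a vector $\bar\xi$ with support $J$. Since $f(\tau,0)=0$,

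$$f(\tau,\sigma\xi)=\sigma A(\tau,\xi)+\sigma^2H(\tau,\xi)+\sigma^3T(\tau,\xi)+O(\sigma^4).\tag{12}$$

The coefficients are analytic, and the expansion can be differentiated in $\sigma$.

*The linear term.* For $i\in Z$ and $j\notin Z$, put $\omega_{ij}(t)=\Gamma_{ij}e^{\pm t}+\Gamma_{ji}e^{\mp t}$, where $\pm$ is the sign of $i-j$. Write $i\sim j$ if $\omega_{ij}\not\equiv0$. By (7),

$$A=\sum_{i\sim j}\ell_i\,\xi_j\,\omega_{ij}(|\bar a_i-\bar a_j|),$$

with $\ell$ and $\bar a$ evaluated at $(\tau,0)$. By (5), $A\ge0$ for all small $\tau\ge0$ and all $\xi\ge0$. Taking $\tau=2te_i$ and $\xi=e_j$ shows that $\omega_{ij}(t)\ge0$ for small $t>0$. A nonzero $\omega_{ij}$ has no double zero, so $\omega_{ij}(t)\ge ct$. As $|\bar a_i-\bar a_j|\ge\tau_i/2$, we get

$$A\ge c\sum_{i\sim j}\tau_i^2\xi_j.\tag{13}$$

*The quadratic term.* At any small $\tau\ge0$ and any $\xi\ge0$ with $\tau_i\xi_j=0$ for all $i\sim j$, we have $A=0$, and therefore $H\ge0$. Lemma 2, with $\tau$ rescaled, gives $H\ge-C\max_{i\sim j}\tau_i\xi_j$. By (13) and $\sigma=o(\tau_i)$, the negative part of $\sigma^2H$ is $o(\sigma A)$ along our sequence. Put $Q=\sigma A+\sigma^2|H|$ and $\bar T=T(0,\bar\xi)$. Then (12) gives

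$$f=(1+o(1))Q+(\bar T+o(1))\sigma^3,\qquad\sigma\partial_\sigma f\ge(1-o(1))Q+(3\bar T-o(1))\sigma^3.\tag{14}$$

*The cubic term.* On a subsequence, $Q/\sigma^3$ either tends to infinity or is bounded. Suppose that it is bounded. Then $H(0,\bar\xi)=0$ and $A=O(\sigma^2)$. By (13), $\xi_j\to0$ whenever $i\sim j$ for some $i$. So $\Gamma$ vanishes on $Z\times J$ and $J\times Z$, and $J$ itself is not flat. Since $f(0,t\bar\xi)=\bar Tt^3+O(t^4)$, Lemma 1 and (5) give $\bar T>0$.

In both cases, (14) eventually gives $f\ge c\sigma^3$ and $\sigma\partial_\sigma f\ge f/2$. Hence

$$\sum_{j\notin Z}\xi_j\partial_jf=\partial_\sigma f\ge\frac f{2\sigma}\ge cf^{2/3}.\qquad∎$$

We now prove the theorem. For the nonzero coordinates of $z^*$, write $u_i=u_i^*e^{a_i}$ and $v_j=v_j^*e^{-a_j}$, using disjoint indices for rows and columns. Write the other coordinates as $\pm w_i$ with $w_i\ge0$. Fix these signs and the ordering of the $a_i$. Finitely many such chambers cover a neighborhood of $z^*$.

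Within a chamber, near $z^*$, each residual $M_{ij}-u_iv_j$ has a fixed weak sign. Indeed, a residual that vanishes at $z^*$ equals either $u_i^*v_j^*(1-e^{a_i-a_j})$ or $-u_iv_j$. Thus $E$ is a constant plus a bilinear form in $(u,v)$.

The scaling $(u,v)\mapsto(\alpha u,v/\alpha)$ preserves $F$ and, for $\alpha$ near $1$, changes subgradient norms by a bounded factor. So we may assume that the smallest $a_i$, if there is one, is zero. The chamber then has coordinates $y=(g,w)\ge0$.

If $y_j>0$, we can vary $y_j$ in both directions within the chamber, so $|\partial_jE(y)|\le C\|\zeta\|$ for every $\zeta\in\partial F(z)$. When $E(y)>0$, it therefore suffices to find $j$ with $y_j>0$ and $\partial_jE\ge cE^{2/3}$.

This is immediate if some $j$ has $y_j>0$ and $\partial_jE(0)>0$. Otherwise we restrict to the face on which all coordinates with $\partial_jE(0)>0$ vanish. On this face $\nabla E(0)=0$, and

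$$E=f(g)+R(g,w),$$

where $f=E|_{w=0}$ satisfies (5). By (6), $R$ is a linear combination of terms $w_i\ell_je^{\pm\bar a_j}$, with the sign determined by $i$, and terms $w_iw_j$ with $i\ne j$.

The function $E$ vanishes on each $w_i$-axis, so its other partial derivatives are nonnegative there. Hence all coefficients of $R$ are nonnegative. Each nonzero term is thus a product $w_iy_j$ times a positive smooth function of $g$, and all partial derivatives of $R$ are at least $-CR$.

If $R\le f$, Lemma 3 gives an index with $g_j>0$ and $\partial_jE\ge cf^{2/3}-Cf\ge cE^{2/3}$.

If $R>f$, the largest term of $R$ has $w_iy_j\ge cE$. Applying (11) to $f$, we get

$$\partial_{w_i}E\ge cy_j,\qquad\partial_{y_j}E\ge cw_i-C\sqrt E.$$

If $w_i$ exceeds a large multiple of $\sqrt E$, the second derivative in this pair is at least $c\sqrt E$. Otherwise the first one is. Since $\sqrt E\ge E^{2/3}$ near $z^*$, the minimizer has order $3$. The rates follow from Proposition 1. ∎

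### Proof of Proposition 3

*Construction.* Put $\eta=29\lambda/(8h)<\frac12$ if $\lambda>0$, and $\eta=\frac12$ if $\lambda=0$. Choose $\eta_1,\dots,\eta_4$ with $\eta^2+\sum\eta_l^2=\frac14$. For rational $\lambda$ they can be chosen rational, by Lagrange's four-square theorem.

Let $s_0\in\mathbb R^{28}$ consist of two copies of each of $1\pm\eta,1\pm\eta_1,\dots,1\pm\eta_4$, and eight ones. Let $s$ consist of $h\beta$ copies of $s_0$. Its length is $b=28h\beta$, and

$$\mathbf 1^Ts=b,\qquad\|s\|^2=29h\beta.$$

Giving opposite signs to paired equal entries produces a sign vector orthogonal to $s$. Changing the signs on $(1+\eta,1+\eta,1-\eta,1-\eta)$ to $\pm(1,1,-1,-1)$ adds $\pm4\eta$ to the inner product with $s$. Giving two plus signs to a pair of ones adds $2$. So there are sign vectors $\sigma_l$, for integers $|l|\le\beta$, and $\sigma'$ with

$$\sigma_l^Ts=4h\eta l,\qquad\sigma'^Ts=2h.$$

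For $i\ne j$, set $\Sigma_{ij}=\sigma_{B_{ij}}\sigma'^T$ if $B_{ij}\ne0$, and $\Sigma_{ij}=\sigma_0\sigma_0^T$ otherwise. With $\kappa=8h^2\eta$,

$$s^T\Sigma_{ij}s=\kappa B_{ij},\qquad\|\Sigma_{ij}s\|_\infty,\ \|\Sigma_{ij}^Ts\|_\infty\le2h|B_{ij}|.\tag{15}$$

Define the $b\times b$ blocks of $M$ by $M_{ii}=\gamma_iss^T$ and $M_{ij}=ss^T+3\delta\Sigma_{ij}$. Split $u$ and $v$ into blocks $u_i,v_i\in\mathbb R^b$, and put

$$\underline F=\sum_i\|M_{ii}-u_iv_i^T\|_1+\Phi,\qquad\Phi=\sum_{i\ne j}\langle\Sigma_{ij},M_{ij}-u_iv_j^T\rangle+\frac\lambda2\|z\|^2.$$

Clearly $M$ is positive and $\underline F\le F$. Write $\bar s=\mathbf 1\otimes s$, $M^0=\bar s\bar s^T$ and $X=uv^T$.

*(a)* If $\|z-z^0\|_\infty\le\delta/2$, the entries of $X$ are within $3\delta$ of those of $M^0$. The off-diagonal residuals then have signs $\Sigma_{ij}$, so $F=\underline F$. The formula on $\mathcal T$ follows from (15), since each $x_iy_i$ is constant there and $\lambda\|s\|^2=\kappa\beta$ when $\lambda>0$.

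*(b)* Define $\hat z$ by $x_i=\mathbf 1^Tu_i/b$ and $y_i=\gamma_i/x_i$. For $z\in\mathcal B$, we have $|x_i-1|\le1/n$ and $\|\hat z-z^0\|_\infty\le2/n$. Put $P_i=\|M_{ii}-u_iv_i^T\|_1$ and $y_i'=\mathbf 1^Tv_i/b$. Summing the residuals within columns and within rows gives

$$P_i\ge bx_i\|v_i-y_is\|_1,\qquad P_i\ge by_i'\|u_i-(\gamma_i/y_i')s\|_1\ge\tfrac12by_i'\|u_i-x_is\|_1.$$

The last step uses $\|x_is-\alpha s\|_1=|\mathbf 1^T(u_i-\alpha s)|\le\|u_i-\alpha s\|_1$, valid for all $\alpha$. Since $x_i,y_i'\ge\frac34$, we obtain

$$\sum_iP_i\ge\tfrac b4\|z-\hat z\|_1=7h\beta\|z-\hat z\|_1.$$

On the segment $[z,\hat z]$, (15) gives $\|\nabla\Phi\|_\infty\le4h\beta+2+2\lambda\le5h\beta$. The claim follows because $2h\beta\ge6$.

*(c)* We use only that the entries of $M$ are within $3\delta$ of those of $M^0$. Refactoring $X$ so that $\|u\|=\|v\|$ does not increase $F$. It strictly decreases $F$ if $\lambda>0$ and the norms differed. So assume that $\|u\|=\|v\|$, in which case $F=\|M-X\|_1+\lambda\|X\|_F$.

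The entries of $M^0$ are at most $\frac94$, and $\|M^0\|_F\ge n\ge\frac92\lambda$. Convexity of the norm therefore gives

$$\lambda\|X\|_F\ge\lambda\|M^0\|_F-\tfrac12\|X-M^0\|_1.$$

Hence $F(z)\le F(z^0)$ implies $\|X-M^0\|_1\le4\|M-M^0\|_1\le12n^{-2}$.

Choose the sign of $z$ so that $\alpha=\frac12\langle z,z^0\rangle\ge0$, and put $\varrho=\|u\|^2+\|\bar s\|^2\ge n$. Then

$$\|X-M^0\|_F^2=\|u\|^4+\|\bar s\|^4-2\langle u,\bar s\rangle\langle v,\bar s\rangle\ge\tfrac12\varrho^2-2\alpha^2=\tfrac14(\varrho+2\alpha)\|z-z^0\|^2.$$

So $\|z-z^0\|\le12n^{-2}$, and $z$ lies in the compact set $\mathcal B$. ∎

### Proof of Theorem 2

Apply Proposition 3 with $\lambda=0$, $d=\beta=3$, $\gamma=\mathbf 1$ and

$$B=\begin{pmatrix}0&-3&2\\-1&0&-3\\0&-1&0\end{pmatrix}.$$

Then $n=252$ and $\kappa=4$. On $\mathcal T$, put $x_2/x_1=e^{t+\omega}$ and $x_3/x_2=e^{t-\omega}$. Direct expansion gives

$$\Psi=6+2e^{-2t}(e^t-1)^3+4(e^t+3e^{-t})\sinh^2(\omega/2).$$

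Choose an entry $\iota$ of block $(1,3)$ at which $\Sigma_{13}$ equals $1$, and lower $M_\iota$ to $M^0_\iota$. The new objective is bounded below by

$$\widetilde F=\underline F-3\delta+2(X_\iota-M_\iota^0)_+,$$

and equals $\widetilde F$ near $z^0$. Part (c) still holds for the new data. The added term changes by at most $4\|z-\hat z\|_1$ between $z$ and $\hat z$, so $\widetilde F(z)\ge\widetilde F(\hat z)+2\|z-\hat z\|_1$ on $\mathcal B$.

With $w=4\sqrt{e^t+3e^{-t}}\,\sinh(\omega/2)$, we have on $\mathcal T$

$$\widetilde F-\widetilde F(z^0)=w^2+8e^{-2t}(e^t-1)^3+2M^0_\iota(e^{-2t}-1)_+.$$

For $z\in\mathcal B$, the point $\hat z$ has $|t|\le2/n$. If $-2/n\le t<0$, the last term is at least $|t|$ and the middle term is at least $-9|t|^3$. So the expression is nonnegative at every $\hat z$, and $z^0$ is a global minimizer by (c).

In the coordinates $(t,w,\log x_2)$, the point $z^0$ lies in a $3$-valley. Theorem 1 and Proposition 2 complete the proof. ∎

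### Proof of Theorem 3

*(i)* We use the theorem of D'Acunto and Kurdyka (2005). If $P$ is a polynomial of degree at most $D\ge2$ in $N$ variables, then near each point $x^*$,

$$\|\nabla P\|\ge c|P-P(x^*)|^{1-1/R},\qquad R=D(3D-3)^{N-1}.$$

We apply it to a Lagrangian, in the manner of Li, Mordukhovich and Pham (2015).

Let $\mathcal L(z,S)=\langle S,W\odot(M-uv^T)\rangle+\frac\lambda2\|z\|^2$. Every $\zeta\in\partial F(z)$ equals $\nabla_z\mathcal L(z,S)$ for some $S\in[-1,1]^{m\times n}$ that agrees with the signs of the nonzero residuals. These matrices $S$ form a polytope cut from a box by $m+n$ linear equations. At a vertex, the set $I$ of entries in $(-1,1)$ has size at most $m+n$.

Freeze the other entries of $S$. Then $\mathcal L$ is a polynomial of degree at most three in at most $2(m+n)$ variables $(z,S_I)$. Its value at our point is $F(z)$. Its gradient there is $(\zeta,0)$, because the residuals on $I$ vanish.

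Along any sequence $z\to z^*$ with subgradients $\zeta$, pass to a subsequence on which $I$ and the frozen entries are constant and $S_I$ converges. The quoted inequality applies at the limit, with $R\le3\cdot6^{2(m+n)-1}\le36^{m+n}$. This proves (i).

*(ii)* Consider a system

$$x>0,\qquad Nx=0,\qquad x_ix_{\bar i}=\gamma_i\quad(i=1,\dots,d),\tag{16}$$

where $N$ is an integer matrix and $i\mapsto\bar i$ is an involution, possibly with fixed points. Let $\Pi$ be its permutation matrix. Choose an integer $\beta\ge3$ that bounds the $\ell_1$-norms of the rows of $N^TN$, and hence its spectral norm. Then $B=(\beta I-N^TN)\Pi$ satisfies the hypotheses of Proposition 3. With $\tilde y=\Pi y$,

$$\Psi=\tfrac\beta2\|x-\tilde y\|^2+\langle Nx,N\tilde y\rangle\ge\tfrac\beta4\|x-\tilde y\|^2+\tfrac14\|N(x+\tilde y)\|^2.\tag{17}$$

The zeros of $\Psi$ on $\mathcal T$ thus correspond exactly to the solutions of (16). If $\gamma\in[1-\delta,1+\delta]^d$, Proposition 3 gives the following.

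> (∗) We have $\min F\ge F_0$. Every point with $F=F_0$ is $\pm(x\otimes s,\Pi x\otimes s)$ for a solution $x$ of (16). Every solution with $\|x-\mathbf 1\|_\infty\le\delta/3$ gives such a point.

Now take $\gamma=\mathbf 1$ and $d=5p+1$ variables. For $0\le j<p$, use two pairs $(a_j,\bar a_j)$ and $(b_j,\bar b_j)$ of the involution, and a fixed point $e_j$. Add one more fixed point $a_p=\bar a_p$. The linear equations are

$$a_j+b_j=2e_j,\qquad\bar a_j+\bar b_j=2\bar a_{j+1}\qquad(0\le j<p).\tag{18}$$

The rows of $N$ have $\ell_1$-norm $4$ and its columns have $\ell_1$-norm at most $3$. So we can take $\beta=12$, which gives the stated $n$.

A solution has $e_j=1$, and $a_{j+1}$ is the harmonic mean of $a_j$ and $2-a_j$. Thus

$$1-a_{j+1}=(1-a_j)^2.$$

Since $a_p=1$, the only solution is $x=\mathbf 1$. By (∗), the global minimizers are $\pm z^0$.

By (17), the kernel of the Hessian of $\Psi|_{\mathcal T}$ at $z^0$ is the solution space of the linearization of (16). There $\dot e_j=0$, $\dot b_j=-\dot a_j$ and $\dot a_{j+1}=0$, so only $\dot a_0$ is free. The Morse lemma with a parameter gives analytic coordinates on $\mathcal T$ in which $E=\|w\|^2+\varphi(t)$. The function $\varphi$ is analytic and nonnegative with an isolated zero, so it vanishes to some finite even order $q$. By Proposition 3(a) and (b), $z^0$ lies in a $q$-valley.

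To bound $q$, set $a_j=1-\epsilon^{2^j}$ and $b_j=2-a_j$ for $j<p$. Let their partners be their reciprocals, let $e_j=a_p=1$, and let $y=\Pi x$. This point lies on $\mathcal T$, at distance at least $c\epsilon$ from $z^0$. It violates only the last equation of (18), by $O(\epsilon^{2^p})$. Hence

$$c\epsilon^q\le E=\kappa\|Nx\|^2\le C\epsilon^{2^{p+1}}$$

for all small $\epsilon>0$, and $q\ge2^{p+1}$. Part (i) and Proposition 2 complete the proof. ∎

### Proof of Theorem 4

Membership in $\exists\mathbb R$ follows by introducing one variable for each absolute value. For hardness we use Theorem 7 of Abrahamsen, Adamaszek and Miltzow (2018). It states that it is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $y=1$, $y+y'=y''$ and $yy'=1$ has a solution with all variables in $[\frac12,2]$.

Enforce each range by an equation $(y-\frac54)^2+r^2=\frac9{16}$ with a new variable $r$. Rescale all variables by a rational $\epsilon\in(0,1)$, writing $\xi=\epsilon y$. A product equation becomes $(\xi+\xi')^2=\xi^2+\xi'^2+2\epsilon^2$. After naming subexpressions, we obtain an equivalent system of linear size with equations of the forms

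$$\xi=\text{constant},\qquad\xi+\xi'=\xi'',\qquad\xi'=-\xi^2.$$

Its constants and all coordinates of its real solutions are $O(\epsilon)$, with an absolute implied constant.

We put this system in the form (16), using variables $x=1+\xi$, each with a new reciprocal partner.

- A constant $\alpha$ is imposed by equating $x$ to a fixed point of the involution with $\gamma_i=(1+\alpha)^2$.
- An addition becomes $x+x'=x''+e$, where $e$ is a fixed point with $\gamma_i=1$.
- A squaring becomes one stage of (18).

For small $\epsilon$, the new system is solvable exactly when the original one is, and its solutions lie within $O(\epsilon)$ of $\mathbf 1$.

The matrix $N$ does not depend on $\epsilon$, so neither do the polynomially bounded size $n$ and $\delta=n^{-4}$. Take $\epsilon$ to be a sufficiently small constant multiple of $\delta$. By (∗), $\min F\le F_0$ holds exactly when the original system is solvable. The rational vector $s_0$ depends only on $\lambda$, so $M$ and $F_0$ are computable in polynomial time. ∎
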